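# Infinite-horizon control problems with a state constraint and the direction of the adjoint variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halkin's infinite-horizon maximum principle becomes false when a state constraint is added. We give two planar discounted problems in which an optimal process has no nontrivial multiplier, normal or abnormal. One is smooth, linear and convex; the other satisfies a uniform inward pointing condition.

We then prove a principle that does hold, for data of class $C^1$ in the state, a compact control set, and one constraint whose gradient does not vanish at contact times. The multipliers on all finite intervals can be chosen parallel to a single field of unit covectors, and this field satisfies the maximum condition almost everywhere. No convexity, controllability or asymptotic assumption is needed. If the gradient of the constraint is locally Lipschitz along the process, this principle and one elementary pointwise condition are all that finite optimality implies about the linearization. Over generalized controls the new extremals form a sequentially compact bundle, which answers the closedness question raised in [1].

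**Definitions and notation.** Put $\mathbb T=[0,\infty)$. A *segment* is a compact interval of positive length. Vectors are columns and covectors are rows. Elements of $\mathbb R^{1+m}$ are written $y=(y^0,\bar y)$. We denote by $\mathbb S$ the unit sphere of this space and by $d$ the angular distance on it, and we put $[y]=y/|y|$. Integrals against nondecreasing functions are Riemann–Stieltjes integrals; no one-sided continuity is assumed.

**Control system.** Consider
$$\dot x=f(t,x,u),\qquad x(0)=x_0\in\mathbb R^m,\qquad u\in P,\qquad h(t,x)\le0 .\tag{1}$$
Let $g(t,x,u)$ be the running payoff, and let $F=(g,f)$.

Condition **I**: $P$ is a compact metric space. The maps $F$ and $F_x$ are measurable in $t$, continuous in $(x,u)$ and bounded on bounded sets. We have $|f|\le L(t)(1+|x|)$ with $L$ locally bounded. The scalar function $h$ and its gradient $h_x$ are continuous.

A *process* is a measurable control with its trajectory. It is *admissible* on an interval (by default, on $\mathbb T$) if it satisfies the constraint there. To a process we attach
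$$E=\{t: h(t,x(t))\ge0\},\qquad \nu(t)=(0,h_x(t,x(t))),\qquad A(t)=\big(0\ \ F_x(t,x(t),u(t))\big),$$
and the solution $Y$ of $\dot Y=AY$, $Y(0)=\mathrm{Id}$. The square matrix $A$ has zero first column, so $Y$ fixes the vector $(1,0)$. For an admissible process, $E$ is the set of *contact times*.

Condition **II** (on an admissible process): $\nu(t)\ne0$ for $t\in E$.

*Generalized controls* take values in the probability measures on $P$, and Condition **I** remains valid for them. They form a compact metrizable space under weak\* convergence on segments. The trajectory, the accumulated payoff and $Y$ depend continuously on them, uniformly on segments [5].

**Control problem.** Put
$$J_T(u)=\int_0^Tg(t,x(t),u(t))\,dt,\qquad J(u)=\limsup_{T\to\infty}J_T(u).$$
An admissible process is *optimal* if it maximizes $J$ and the maximum is finite. It is *finitely optimal* if, for every $T$, it maximizes $J_T$ among the processes admissible on $[0,T]$ with the same $x(T)$. By concatenation, optimal processes are finitely optimal, and so are overtaking and weakly overtaking ones.

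A *multiplier* on an interval $I$ is a function $p=(\lambda,\psi)\not\equiv0$ with $\lambda\ge0$ such that
$$p(t)-p(s)=-\int_s^tpA\,dr+\int_s^t\nu\,d\mu\qquad(s<t\text{ in }I),\tag{2}$$
$$p(t)F(t,x(t),u(t))=\max_{v\in P}p(t)F(t,x(t),v)\qquad\text{for a.e. }t\in I.\tag{3}$$
Here $\mu:I\to\mathbb R$ is nondecreasing and locally constant outside $E$. By (2), $\lambda$ is constant. Under Condition **II**, $p\equiv0$ forces $\mu$ to be constant, so $p\not\equiv0$ is the weakest nontriviality requirement.

A finitely optimal process satisfying Condition **II** has a multiplier on every segment; this is the Dubovitskii–Milyutin maximum principle [3], [4, Ch. 9]. Without a state constraint it also has one on $\mathbb T$ (Halkin [2]).

**Nonexistence of multipliers.**

**Theorem 1.** *In each of the following classes there is a problem with $m=2$, satisfying Condition **I**, $h(0,x_0)<0$ and $|g|\le Ce^{-t}$, in which an optimal process satisfies Condition **II** and has no multiplier on $\mathbb T$.*

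*(a) The data are $C^\infty$, the system is linear with bounded coefficients, $P=[-1,1]$, the constraint set is a moving unit disc, and $g$ is concave.*

*(b) The map $f$ is affine in the control, $f$ and $f_x$ are bounded, $P$ is a rectangle, the constraint set is a periodically moving half-plane, and $\min_v(h_t+h_xf)\le-1$ wherever $h=0$.*

*Proof.* (a) Let $t_0=0$ and $t_k=4^k$ for $k\ge1$. Let $\mathbf e_k$ be the first basis vector for odd $k$ and the second for even $k$. Take a smooth $\phi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ exactly at $0$. Put
$$a(t)=\sum_{k\ge1}\phi(t-t_k)\,\mathbf e_k,\qquad b(t)=\sum_{k\ge0}\phi(t-t_k-2)\,\mathbf e_{k+1},$$
and consider
$$\dot x=x+b(t)u,\qquad x(0)=0,\qquad h=|x+a(t)|^2-1,\qquad g=-e^{-t}\big(u^2+\phi(t-2)u\big).$$

For $k\ge1$ the constraint gives $x(t_k)\cdot\mathbf e_k\le-|x(t_k)|^2/2$. This coordinate is not controlled on $[t_k,t_{k+1}]$. Hence $\ell_k=\ln(|x(t_k)|/2)$ satisfies
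$$\ell_{k+1}\ge2\ell_k+3\cdot4^k .$$
If some $\ell_k$ is finite, then $2^{-k}\ell_k\to+\infty$, contrary to $|x|\le2$. So every admissible trajectory vanishes at all $t_k$. In particular $\int e^{-t}\phi(t-2)u\,dt=e^{-4}x_1(4)=0$. Therefore $J=-\int e^{-t}u^2dt$, and the zero process is the only optimal one.

Its contact times are the $t_k$, $k\ge1$, where $h_x=2\mathbf e_k$. Let $(\lambda,\psi)$ satisfy (2) and (3), and put $q=e^t\psi$. By (2), $q$ is constant between contact times, both its coordinates are nondecreasing, and $q_2$ is constant on $[0,t_2)$. By (3), $q_1=\lambda$ on $[0,t_1)$ and $q\mathbf e_{k+1}=0$ on $(t_k,t_{k+1})$ for $k\ge1$. Thus $q(0)=(\lambda,0)$, and each coordinate vanishes at arbitrarily late times. Monotonicity gives $\lambda=0$ and $q\equiv0$.

(b) Let $P=[-1,1]\times[0,1]$, $x_0=0$, $h=x_2-\sin^2(\pi(t+1)/4)$ and $\beta_k=2^{2^{-k}}$. On the four successive unit intervals of $[4k,4k+4)$, let $f_0$ equal
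$$(u_1,\,8x_2),\qquad \tfrac\pi2(-x_2,\,x_1),\qquad(0,0),\qquad(0,\,-|x_1|^{\beta_k}).$$
Take three smooth functions with values in $[0,1]$:

- $\chi_0(x)$ has compact support and equals $1$ for $|x|\le1/4$;
- $\chi_1(r)$ equals $0$ for $r\le-1/4$ and $1$ for $r\ge0$;
- $\chi_2(x)$ vanishes near the origin and equals $1$ for $|x|\ge1/8$.

Put
$$f=\chi_0(x)f_0-\big(0,\,Wu_2\chi_1(h)\big),\qquad g=-u_1\mathbf 1_{[0,1]}(t)-8Se^{8-t}\chi_2(x).$$
Here $W$ is large enough for the inward pointing condition to hold, and $S=\sup|f|$.

We show that $J\le0$ on admissible processes, so that the zero process is optimal. Let $\delta=-\int_0^1u_1dt$; we may assume $\delta\in(0,1]$. Let $\theta\le\infty$ be the first time at which $|x|=1/4$. Before $\theta$, the term with $W$ vanishes on each $[4k,4k+2]$, and elsewhere it can only decrease $x_2$. Also $x_2(4k+3)\le0$. Hence, up to time $\theta$, the numbers $r_k=-x_2(4k)$ satisfy
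$$r_1\ge\delta,\qquad r_{k+1}\ge(e^8r_k)^{\beta_k}.$$
Since $\prod_{k\ge1}\beta_k=2$, we get $1\ge r_{k+1}\ge e^{8k}\delta^2$ whenever $4k+4\le\theta$. So $\theta$ is finite and $\delta\le e^{8-\theta}$. Before $\theta$ the trajectory spends a time of at least $1/(8S)$ in $\{|x|\ge1/8\}$. Therefore $J\le\delta-e^{8-\theta}\le0$.

The contact times of the zero process are $4k+3$. By (3), $\psi_1=\lambda$ on $[0,1]$ and $\psi_1=0$ on $[4k,4k+1]$ for $k\ge1$. By (2),
$$\psi(4k+4)=\big(-e^{-8}\psi_2(4k),\ \psi_1(4k)+j_k\big),$$
where $j_k\ge0$ is the jump of $\mu$ at $4k+3$. The first coordinate gives $\psi_2(4k)=0$ for all $k$. The second then gives $\lambda=0$ and $j_k=0$ for all $k$. Hence $p\equiv0$. $\Box$

In both examples a multiplier appears from zero at each contact and cannot be continued far beyond the next one. These pieces admit no common scale, but their directions fit together.

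**The direction of the adjoint variable.** A *projective multiplier* on an interval $I$ is a map $\xi:I\to\mathbb S$ with $\xi^0\ge0$ that has two properties:

1. $\xi$ satisfies the maximum condition (3) almost everywhere on $I$.
2. On every segment of $I$, the product $w\xi$ is a multiplier for some function $w\ge0$, which may depend on the segment.

If a multiplier $p$ vanishes nowhere, then $[p]$ is a projective multiplier. In example (a) one can take $\xi=[(1,e^{-t}\mathbf e_1^{\top})]$ on $[0,t_1)$ and $\xi=(0,\mathbf e_k^\top)$ on $[t_k,t_{k+1})$, $k\ge1$.

**Theorem 2.** *Under Condition **I**, every finitely optimal process satisfying Condition **II** has a projective multiplier on $\mathbb T$.*

*The same holds on $[0,T]$ for a process that is optimal there with fixed right end. If it is optimal with free right end, one can also have $\xi(T)=(1,0)$.*

We need three lemmas. With $q=pY$ and $c=\nu Y$, equation (2) becomes
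$$q(t)-q(s)=\int_s^tc\,d\mu .\tag{4}$$
Given a continuous $c$ and a closed set $E$, call a solution $q\not\equiv0$ of (4), with $\mu$ as above, an *arc*. Call an $\mathbb S$-valued map $\zeta$ a *field* if on every segment some $w\zeta$ with $w\ge0$ is an arc. Property 2 says that $[\xi Y]$ is a field.

**Lemma 1.** *Let $\zeta$ be a field and $y$ a vector with $cy>0$ on $[s,t]\cap E$. If $\zeta(s)y>0$, then $\zeta(t)y>0$.*

*Proof.* Take an arc $q=w\zeta$ on $[s,t]$. If $\mu$ is constant, then $q$ is a nonzero constant and $\zeta(t)=\zeta(s)$. Otherwise $q(t)y>q(s)y\ge0$. $\Box$

Write $(c_n,E_n)\to(c,E)$ if $c_n\to c$ uniformly on segments and every subsequential limit of points $t_n\in E_n$ lies in $E$. In the next two lemmas we assume this convergence, and also that $c\ne0$ on $E$.

**Lemma 2.** *Let $q_n$ be $(c_n,E_n)$-arcs on a segment, with $\sup|q_n|$ between two positive constants. Then a subsequence converges at every point to a $(c,E)$-arc.*

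*Proof.* Divide the segment into finitely many pieces $[a,b]$, each having a vector $y$ with $cy\ge2$ on $[a,b]\cap E$. For large $n$ we have $c_ny\ge1$ on $[a,b]\cap E_n$, so
$$\mu_n(b)-\mu_n(a)\le(q_n(b)-q_n(a))y .$$
If $D$ is the finite set of ends of the pieces, it follows that
$$\operatorname{Var}\mu_n+\sup|q_n|\le C\max_D|q_n| .\tag{5}$$
By Helly's theorems, a subsequence converges pointwise to a solution of (4). By (5), this solution does not vanish identically on $D$. A segment disjoint from $E$ is disjoint from $E_n$ for large $n$, so the limit $\mu$ is constant on it. $\Box$

**Lemma 3.** *Let $\zeta_n$ be $(c_n,E_n)$-fields on a fixed segment, or on segments exhausting $\mathbb T$. Then a subsequence converges at every point to a $(c,E)$-field $\zeta$. Along it, for all $t$ outside a countable set, $\zeta_n(t_n)\to\zeta(t)$ whenever $t_n\to t$.*

*Proof.* Consider the countably many pairs $(I,y)$ in which $I$ is a segment with rational ends and $y$ is a rational vector with $cy>0$ on $I\cap E$. By Lemma 1, for large $n$ there is $\theta_n(I,y)\in I$ such that, on $I$, $\zeta_ny\le0$ before this time and $\zeta_ny>0$ after it. Pass to a subsequence along which all these times converge.

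Let $t$ be an interior point of the domain that differs from all their limits. Let $\zeta'$ and $\zeta''$ be cluster points of any two sequences $\zeta_n(t_n)$ with $t_n\to t$. Put $H=\{y:c(t)y>0\}$ if $t\in E$, and $H=\mathbb R^{1+m}$ otherwise. Every rational $y\in H$ occurs in a pair whose segment is a neighbourhood of $t$. Hence
$$(\zeta'y)(\zeta''y)\ge0 .$$
The left side is continuous and even in $y$, so the inequality holds for all $y$. Taking $y=(\zeta'-\zeta'')^\top$ gives $\zeta'=\zeta''$.

A diagonal argument gives convergence at the remaining countably many points. Finally, on any segment apply Lemma 2 to arcs $w_n\zeta_n$ with $\sup w_n=1$. The limit $q$ is an arc, and $q=|q|\zeta$. $\Box$

Applied to a constant sequence, Lemma 3 shows that under Condition **II** a projective multiplier is continuous outside a countable set.

*Proof of Theorem 2.* Let $(x^*,u^*)$ be the process. By the Lusin and Scorza-Dragoni theorems, countably many compact sets $K$ cover almost all of $\mathbb T$ and are such that $u^*$ is continuous on $K$ and $F$ is continuous on $K\times\mathbb R^m\times P$. Enumerate the triples $(K_i,I_i,v_i)$ in which $K_i$ is one of these sets, $I_i$ is a segment with rational ends meeting $K_i$ in positive measure, and $v_i$ belongs to a countable dense subset of $P$.

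Fix $n$, and take $T\ge n$ with $I_1,\dots,I_n\subset[0,T]$. Choose disjoint sets $S_i\subset I_i\cap K_i$ of positive measure, $i\le n$. For $\alpha\in\prod_{i\le n}[0,\operatorname{meas}S_i]$, let $u_\alpha$ equal $v_i$ on the leftmost part of $S_i$ of measure $\alpha_i$, and $u^*$ elsewhere. Let $\alpha^k$ maximize the continuous function
$$J_T(u_\alpha)-k\int_0^Th^+(t,x_\alpha(t))^2dt-k|x_\alpha(T)-x^*(T)|^2-|\alpha|^2 .\tag{6}$$
The maximum is at least $J_T(u^*)$. So any limit point $\alpha$ of $(\alpha^k)$ gives a process that is admissible on $[0,T]$, ends at $x^*(T)$, and satisfies $J_T(u_\alpha)-|\alpha|^2\ge J_T(u^*)$. Finite optimality gives $\alpha^k\to0$.

Along the process $(x,u)$ with parameter $\alpha^k$, let $p=(1,\psi)$ solve (2) with
$$d\mu=2kh^+dt,\qquad\psi(T)=-2k(x(T)-x^*(T))^\top .$$
Increasing $\alpha_i$ by $\varepsilon$ changes the control on a set $S\subset S_i$ of measure $\varepsilon$, and changes the trajectory by $O(\varepsilon)$. By the usual increment formula, (6) changes by
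$$\int_Sp(t)\big(F(t,x(t),v_i)-F(t,x(t),u^*(t))\big)dt-2\alpha_i^k\varepsilon+o(\varepsilon).$$
This is nonpositive, so the integrand is at most $2\alpha_i^k+1/k$ at some point of $S_i$. Since $|p|\ge1$ everywhere, the same bound holds with $[p]$ in place of $p$.

Taking $k$ large, we obtain $x_n$, $Y_n$ within $1/n$ of $x^*$, $Y$ on $[0,T]$, a nowhere vanishing solution $p_n$ of (2) along the perturbed process, and points $s_{i,n}\in I_i\cap K_i$ such that
$$[p_n(s)]\big(F(s,x_n(s),v_i)-F(s,x_n(s),u^*(s))\big)\le1/n\qquad(s=s_{i,n},\ i\le n).\tag{7}$$
The maps $[p_nY_n]$ are fields, and $(c_n,E_n)\to(c,E)$. Let $\zeta$ be the limit given by Lemma 3, and put $\xi=[\zeta Y^{-1}]$. Then $\xi^0\ge0$ and $[\xi Y]$ is a field.

It remains to check (3). Almost every $t$ lies outside the countable set of Lemma 3 and is a density point of one of the sets $K$. Fix such a $t$, and fix $v$ in the dense set. Using triples $(K,I,v)$ with $I$ shrinking to $t$, we find points $s_n\in K$, $s_n\to t$, at which (7) holds with $v_i=v$. Since $[p_n(s_n)]\to\xi(t)$, continuity on $K$ gives
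$$\xi(t)\big(F(t,x^*(t),v)-F(t,x^*(t),u^*(t))\big)\le0 .$$
This proves (3).

On a fixed $[0,T]$ the proof is the same. For a free right end, omit the terminal penalty in (6); then $p_n(T)=(1,0)$. $\Box$

**Remark 1.** The theorem adds information even on a finite interval. In Dubovitskii's example one maximizes $-\int_0^1u\,dt$ subject to $\dot x=tu$, $x(0)=0$, $x\ge0$, $|u|\le1$. The zero process is optimal, and (3) reads $t\psi(t)=\lambda$. Hence every multiplier on $[0,1]$ vanishes almost everywhere. The map equal to $[(t,1)]$ for $t<1$ and to $(1,0)$ at $t=1$ is a projective multiplier.

Corners of the constraint set can be allowed if optimality is understood among generalized controls. For constraints $h_1,\dots,h_l\le0$, replace $\nu\,d\mu$ in (2) by $\sum_j\nu_j\,d\mu_j$, with $\mu_j$ locally constant where $h_j<0$.

**Proposition 1.** *Let Condition **I** hold for each $h_j$. Let $(x^*,u^*)$ be finitely optimal among generalized processes, and let the active gradients be positively linearly independent at each time. Then it has a projective multiplier on $\mathbb T$, whose measurability is not asserted.*

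*Proof.* For $T=n$, maximize (6) over all generalized controls $\eta$, with $\sum_j(h_j^+)^2$ in place of $(h^+)^2$ and $R(\eta)/n$ in place of $|\alpha|^2$, where
$$R(\eta)=\int_0^T\!\!\int_P\operatorname{dist}(v,u^*(t))\,\eta(t)(dv)\,dt .$$
As before, $R\to0$ along the maximizers as $k\to\infty$. Choose a maximizer $\eta_n$ with $R(\eta_n)\le2^{-n}$. Then $\eta_n(t)$ tends to the Dirac measure at $u^*(t)$ for almost every $t$. The maximum principle without constraints gives $p_n=(1,\psi_n)$ satisfying (2), and satisfying (3) up to $\operatorname{diam}P/n$.

Let $\xi(t)$ be the limit of $[p_n(t)]$ along a free ultrafilter. It satisfies (3). Positive independence supplies the vectors $y$ in the proof of Lemma 2, so (5) holds on each segment. Consequently, after normalizing $\sup|q_n|=1$, the Riemann–Stieltjes sums approximate the integrals in (4) uniformly for large $n$. The limit of $q_n$ along the same ultrafilter is therefore an arc, and it is a nonnegative multiple of $\xi Y$. $\Box$

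**Exactness.** The *linearization* of a problem along $(x^*,u^*)$ is the collection of data that enter (2) and (3):
$$F(t,x^*(t),\cdot),\qquad A(t),\qquad h(t,x^*(t)),\qquad\nu(t).$$
Finite optimality has one more consequence for these data. By measurable selection, for almost every $t$ and all $v\in P$,
$$f(t,x^*(t),v)=\dot x^*(t)\ \Longrightarrow\ g(t,x^*(t),v)\le g(t,x^*(t),u^*(t)).\tag{8}$$

**Theorem 3.** *Let Condition **I** hold, and let $(x^*,u^*)$ be an admissible process satisfying Condition **II**, with $\nu$ locally Lipschitz. The following are equivalent.*

*(i) The process has a projective multiplier on $\mathbb T$ and satisfies (8).*

*(ii) The process is finitely optimal in some problem that satisfies Condition **I** and has the same linearization along it.*

*Proof.* Theorem 2 and (8) give (ii)$\Rightarrow$(i). Assume (i). Put $z=x-x^*(t)$, $\rho(r)=r/\ln(e+1/r)$ and $\rho(0)=0$, and define
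$$\tilde F(t,x,u)=F(t,x^*,u)+F_x(t,x^*,u^*)z-\frac{|z|^2}{1+|z|^2}\,\xi(t)^\top,$$
$$\tilde h(t,x)=h(t,x^*)+h_x(t,x^*)z+\rho(|z|).$$
These data satisfy Condition **I** and have the same linearization. Suppose that some process of the new problem is admissible on $[0,T]$, ends at $x^*(T)$ and has a greater payoff. Let $z^0(t)$ be the difference of the accumulated payoffs.

*Step 1: one excursion.* By (8), $\dot z^0\le0$ almost everywhere on $\{z=0\}$. So $z^0(b)>z^0(a)$ for some component $(a,b)$ of $\{z\ne0\}$. Add a constant to $z^0$ so that $z^0(a)<0<z^0(b)$.

Put $y=Y^{-1}(z^0,z)$ and $\zeta=[\xi Y]$. The function $y$ is Lipschitz, $\bar y(a)=\bar y(b)=0$, and $y^0(a)<0<y^0(b)$. Also $\zeta^0\ge0$ and $c^0=0$. By (3) and the definition of $\tilde F$,
$$\zeta\dot y<0\qquad\text{a.e. on }(a,b).\tag{9}$$
On $E$ the constraint gives $-cy\ge\rho(|z|)$. Since $\rho^{-1}(r)\le r\ln(e+1/r)$, for large $C$ the increasing function $\varphi(r)=Cr\ln(e+1/r)$ satisfies
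$$-[c]y>0,\qquad|\bar y|<\varphi(-[c]y)\qquad\text{on }E\cap(a,b).\tag{10}$$

For $a<s<t<b$, take an arc $q=w\zeta$ on $[s,t]$. Then
$$q(t)y(t)-q(s)y(s)=\int_s^tq\dot y\,dr+\int_s^tcy\,d\mu<0 .$$
Indeed, both integrals are nonpositive. The second is negative unless $\mu$ is constant, and in that case the first is negative. Hence $\zeta(s)y(s)\le0$ implies $\zeta(t)y(t)<0$.

So either $\zeta y<0$ near $b$, or $\zeta y>0$ on all of $(a,b)$. Reversing time and replacing $\zeta$ by $-\zeta$ preserves the field property, (9) and (10), and turns the second case into the first. In either case we may assume that, on some $[s,b)$ with $s>a$,
$$\varkappa:=-\zeta y>0,\qquad\zeta^0y^0\ge0 .$$
Then $\varkappa(t)\le|\bar y(t)|\to0$ as $t\uparrow b$. We shall contradict this by bounding $\varkappa$ below.

If $b\notin E$, then $\zeta$ is constant near $b$, and $\varkappa$ increases there by (9). So let $b\in E$, and take $s$ so close to $b$ that $[c]$ is defined and $\Lambda$-Lipschitz on $[s,b]$ in the metric $d$.

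*Step 2: the length of $\zeta$.* Fix $t\in(s,b)$ and a fine partition $s=s_0<\dots<s_N=t$. Write $\zeta_i=\zeta(s_i)$ and $y_i=y(s_i)$.

Suppose $\zeta_{i+1}\ne\zeta_i$, and take an arc $w\zeta$ on $[s_i,s_{i+1}]$. This segment meets $E$, and
$$w(s_{i+1})\zeta_{i+1}-w(s_i)\zeta_i=\int_{s_i}^{s_{i+1}}c\,d\mu$$
is a positive multiple of a unit covector $c_i$ with $c_i^0=0$. Small spherical balls are convex, so $c_i$ is within $\Lambda(s_{i+1}-s_i)$ of every value of $[c]$ on the segment. By (10) and compactness of $E\cap[s,t]$, for sufficiently fine partitions
$$\ell_i:=-c_iy_i>0,\qquad|\bar y_i|\le\varphi(\ell_i).\tag{11}$$
In particular $\zeta_i\ne-c_i$. Hence $w(s_{i+1})>0$, and $\zeta_{i+1}$ lies on the shortest geodesic from $\zeta_i$ to $c_i$. Therefore
$$d(\zeta_i,\zeta_{i+1})\le d(\zeta_i,[c(s_i)])-d(\zeta_{i+1},[c(s_{i+1})])+2\Lambda(s_{i+1}-s_i).$$
This inequality also holds when $\zeta_{i+1}=\zeta_i$. Summing, we get
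$$\sum_id(\zeta_i,\zeta_{i+1})\le B:=\pi+2\Lambda(b-s).\tag{12}$$

*Step 3: an Osgood estimate.* Put $G(r)=\int_r^1dr'/\varphi(r')$. This function is decreasing, and $G(0+)=\infty$.

Let $\gamma$ be the unit speed geodesic from $\zeta_i$ to $c_i$, and put $\vartheta=d(\gamma,c_i)$ and $k=-\gamma y_i$. Since $\gamma$ is a nonnegative combination of its ends, $k>0$ and $\gamma^0y_i^0\ge0$. Moreover,
$$\gamma'=\frac{c_i-\gamma\cos\vartheta}{\sin\vartheta},\qquad k'=\frac{\ell_i-k\cos\vartheta}{\sin\vartheta}.$$
Where $k'<0$, we have $\cos\vartheta>0$ and $k>\ell_i$. There $(\gamma^0)'y_i^0\le0$, and (11) gives
$$-k'=\gamma'y_i\le|\bar y_i|\le\varphi(k).$$
Integrating up to $\zeta_{i+1}$, we obtain
$$G(-\zeta_{i+1}y_i)\le G(\varkappa(s_i))+d(\zeta_i,\zeta_{i+1}).\tag{13}$$
This is trivially true when $\zeta_{i+1}=\zeta_i$. By (9),
$$\varkappa(s_{i+1})\ge-\zeta_{i+1}y_i-\varepsilon_i,\qquad\varepsilon_i=\int_{s_i}^{s_{i+1}}|\zeta_{i+1}-\zeta|\,|\dot y|\,dr .\tag{14}$$
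Since $\zeta$ is continuous almost everywhere, $\sum\varepsilon_i\to0$ with the mesh.

Define $r_0>0$ by $G(r_0)=G(\varkappa(s))+B+1$; it does not depend on $t$. Take the partition so fine that $\sum\varepsilon_i\le\min\{r_0/2,\varphi(r_0/2)\}$. Induction using (12)–(14) gives
$$G(\varkappa(s_j))\le G(\varkappa(s))+\sum_{i<j}\Big(d(\zeta_i,\zeta_{i+1})+\frac{\varepsilon_i}{\varphi(r_0/2)}\Big)\le G(r_0).$$
Thus $\varkappa(t)\ge r_0$ for every $t\in(s,b)$, a contradiction. $\Box$

**Remark 2.** On a boundary arc of a higher-order constraint, $\xi=[\nu]$ may satisfy (3) identically. By Theorem 3, this possibility cannot be excluded for $C^1$ data by any condition on the linearization alone.

**Closedness of the bundle and transversality.** In [1], multipliers on $\mathbb T$ are obtained as limits of finite-horizon multipliers with $\psi_n(\tau_n)=0$. Closedness of the bundle of extremals is named there as the expected obstacle to treating state constraints. By Theorem 1(a), no normalization makes this passage to the limit work for classical multipliers. For projective multipliers it works.

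**Theorem 4.** *Let Condition **I** hold, and let $h_x\ne0$ wherever $h=0$. Let $\tau_n\to\infty$, and let $(x_n,\eta_n)$ be generalized processes admissible on $[0,\tau_n]$, with projective multipliers $\xi_n$. Then along a subsequence $\eta_n\to\eta$ weakly\*, $x_n\to x$ uniformly on segments, and $\xi_n\to\xi$ at every point. The process $(x,\eta)$ is admissible, and $\xi$ is a projective multiplier for it on $\mathbb T$.*

*Proof.* Compactness gives $\eta_n\to\eta$, and hence $x_n\to x$, $Y_n\to Y$ and $(c_n,E_n)\to(c,E)$. Lemma 3 gives a pointwise limit $\xi$ for which $[\xi Y]$ is a field. On each segment $\xi_n\to\xi$ in $L^1$, while $F(\cdot,x_n,\eta_n)\to F(\cdot,x,\eta)$ weakly\* in $L^\infty$. So for each $v\in P$ the inequality
$$\xi_n\big(F(t,x_n,v)-F(t,x_n,\eta_n)\big)\le0$$
passes to the limit. Taking $v$ from a countable dense set gives (3). $\Box$

Condition **III**: An admissible process exists. There is a function $\omega(T)\to0$ such that $|J_{T'}(\eta)-J_T(\eta)|\le\omega(T)$ for all $T'>T$ and all generalized processes admissible on $[0,T']$.

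**Corollary 1.** *Assume Conditions **I** and **III**, and let $h_x\ne0$ wherever $h=0$. For every sequence $\tau_n\to\infty$, some process that is optimal among generalized ones has a projective multiplier $\xi$ of the following form. Along a subsequence, $\xi$ is the pointwise limit of projective multipliers $\xi_n$ of the free-end problems on $[0,\tau_n]$, with $\xi_n(\tau_n)=(1,0)$.*

*Proof.* These problems have generalized solutions $\eta_n$ by compactness. Apply Theorems 2 and 4. For any admissible $\eta'$,
$$J_T(\eta_n)+\omega(T)\ge J_{\tau_n}(\eta_n)\ge J_{\tau_n}(\eta').$$
Letting $n\to\infty$ and then $T\to\infty$ shows that the limit is optimal. $\Box$

**Recovery of the classical principle.** Let $\xi$ be a projective multiplier on $\mathbb T$. Call $r\in E$ a *restart* if $\xi(t)\to[\nu(r)]$ as $t\downarrow r$.

**Proposition 2.** *Under Conditions **I** and **II**, if the set of restarts is bounded, then $w\xi$ is a multiplier on $\mathbb T$ for some $w\ge0$.*

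*Proof.* Let $\zeta=[\xi Y]$, and let $q=w\zeta$ be an arc with $w(s)=0<w(t)$ for some $s<t$. We claim that $[s,t]$ contains a restart.

Bisection gives segments $[s_k,t_k]$ shrinking to a point $r$, with $w(s_k)=0<w(t_k)$. By (4), $r\in E$ and $\zeta(t_k)\to[c(r)]$. By Lemma 1, for each $y$ with $c(r)y>0$ we have $\zeta y>0$ immediately to the right of $r$. So every right cluster value of $\zeta$ at $r$ equals $[c(r)]$, which proves the claim.

Now let $T_0>0$ exceed all restarts. By the claim, no arc $w\zeta$ on $[0,T]$, $T>T_0$, vanishes on $[0,T_0]$. Lemma 2 then gives a constant $C_T$ with $\sup_{[0,T]}w\le C_T\sup_{[0,T_0]}w$ for all such arcs. Take arcs $w_n\zeta$ on $[0,n]$ with $\sup_{[0,T_0]}w_n=1$, and apply Lemma 2 with a diagonal argument. $\Box$

**Corollary 2.** *Under Conditions **I** and **II**, a finitely optimal process has a multiplier on $\mathbb T$ in each of the following cases.*

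*(a) $m=1$.*

*(b) $f$ is continuous, $h$ is $C^1$ in $(t,x)$, and $\max_v(h_t+h_xf)>0$ at all sufficiently late contacts.*

*Proof.* Take $\xi$ from Theorem 2.

(a) By Proposition 2 we may assume that there is a restart $r$. On $E$ we have $[c]=(0,\pm1)$. Put $\iota=[c(r)]$, and let $r'\le\infty$ be the first later contact time with $[c]=-\iota$. By (4), $d(\zeta,\iota)$ is nonincreasing on $(r,r')$, and it tends to $0$ at $r$. Hence $\zeta=\iota$ there. The function $q=\iota\mathbf 1_{(r,r')}$ solves (4), so $qY^{-1}$ is a multiplier on $\mathbb T$.

(b) Immediately after a sufficiently late restart, (3) would give $\frac d{dt}h(t,x(t))\ge\mathrm{const}>0$, violating the constraint. So Proposition 2 applies. $\Box$

Thus the dimension in Theorem 1 is the least possible. An outward pointing condition restores Halkin's theorem, whereas the customary inward one does not.

**Proposition 3.** *Let Condition **I** hold, and let $V(a)$ be the supremum of $J$ under the constraint $h\le a$. If $V$ is finite on an open interval, then for almost every $a$ in it every optimal process has a multiplier on $\mathbb T$ with $p(0)\ne0$ and $\mu$ bounded.*

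*Proof.* The function $V$ is nondecreasing. So for almost every $a$ there are $K,b_0>0$ with $V(a+b)\le V(a)+Kb$ for $b\in[0,b_0]$. Let $(x^*,u^*)$ be optimal at level $a$. By concatenation, $(u^*,0)$ maximizes $J_T(u)-Kb$ subject to
$$h\le a+b,\qquad b\in[0,b_0],\qquad x(T)=x^*(T).$$
Treat $b$ as a constant state and apply the finite-horizon principle [4, Ch. 9]. It gives (2) and (3) with $(p,d\mu)\ne0$. The transversality conditions for $b$ give $\mu(T)-\mu(0)\le K\lambda$. Hence $p(0)\ne0$. Normalize $|p(0)|=1$ and let $T\to\infty$, using Gronwall's inequality and Helly's theorems. $\Box$

The closest infinite-horizon results with state constraints rest on additional hypotheses. Seierstad [10] imposes growth conditions. Basco, Cannarsa and Frankowska [11] use inward pointing together with a locally Lipschitz value function. Tauchnitz [12] treats bounded processes under integrability assumptions. Theorem 1 shows that some additional hypothesis is indispensable, even for an abnormal principle without transversality. Theorem 2 says what remains without one.

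Corollary 1 is a state-constrained counterpart of the limiting multipliers of [1], [10], [13]; see [14] for later work without state constraints. It does not assert that $\psi(t)\to0$, which needs further hypotheses, such as the stability used in [1].

On finite intervals, pointwise nontriviality is known under controllability assumptions [7], [8]. Multipliers that are unbounded near the endpoints, and the penalty technique used above, also appear in [8]. The repeated squaring in Theorem 1 is modelled on Sturm's example for linear matrix inequalities [6]. Proposition 3 uses Clarke's observation that almost every level of an inequality constraint is calm [9]. Theorems 3 and 4 have been proved here for a single constraint only.
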